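\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\renewcommand{\thetable}{\Roman{table}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\Ball}{\mathsf B}
\newcommand{\Lin}{\mathcal L}
\newcommand{\hel}{\mathsf d}
\newcommand{\asp}{\alpha_{\rm sp}}
\newcommand{\loc}{{\rm loc}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf Decimation guided by reweighted, loop-corrected\\
belief propagation solves random $k$-SAT\\
up to the spinodal point for large $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decimation builds a solution of a constraint satisfaction problem one
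variable at a time, drawing each value from an estimate of its conditional
marginal. Montanari, Ricci-Tersenghi and Semerjian conjectured that, on
random $k$-SAT, belief propagation (BP) gives good enough estimates up to a
spinodal density, about $e\,2^k/k$, where cascades of unit clauses become
critical.

We prove this for large $k$ for a modified procedure. Solutions carry the
Achlioptas--Peres weights, and BP is corrected for loops by a recursion that
takes polynomial time. With high probability the procedure finds a solution,
samples the weighted measure with vanishing total variation error, and
follows the curve predicted by the tree model. For every $k\ge4$ the same
holds up to an explicit, slightly smaller density ($5.92$ for $k=4$ and
$12.15$ for $k=5$). The conjecture for unmodified BP remains open.
\end{abstract}

\section{Introduction}

A $k$-SAT formula is a list of clauses on variables
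$x_1,\dots,x_n\in\{0,1\}$. Clause $a$ involves a set $\partial a$ of $k$
variables and gives each $i\in\partial a$ a value $z_{ai}$. The literal of
$i$ in $a$ is \emph{false} if $x_i=z_{ai}$. A solution is an assignment under
which no clause has only false literals. The factor graph joins each clause
to its variables.

One can sample from any measure on solutions by visiting the variables in
random order and drawing each from its marginal given the earlier choices.
BP-guided decimation replaces these marginals by their BP estimates.
Montanari, Ricci-Tersenghi and Semerjian \cite{MRS} proposed a way to predict
when this works on random formulae with $\alpha n$ clauses. Call a variable
\emph{frozen} if it has been fixed or is implied by unit clause propagation.
A tree model gives the fraction $\phi(\theta)$ of frozen variables once a
fraction $\theta$ has been fixed. The \emph{spinodal point} is the first
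density at which $\phi$ has a vertical tangent. They conjectured that below
this point the algorithm follows the tree model and succeeds, and they
estimated the point to be $e\,2^k/k$ for large $k$.

Two difficulties stand in the way of a proof. First, the spinodal point is
defined by logical implications alone, whereas BP passes real numbers. It is
not clear why subcritical implications should control errors in those
numbers. Second, the algorithm makes $n$ choices and a single bad one can
ruin it. Marginals that are accurate to $o(1)$ therefore do not suffice. A
comparison with the ideal sampler needs a mean square error of order $1/n$ or
less, which lies far beyond the reach of a tree-like neighborhood.

We overcome both difficulties for a procedure that differs from that of
\cite{MRS} in two ways.
\begin{enumerate}
\item It aims at the weighted measure of Achlioptas and Peres \cite{AP}
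instead of the uniform one. This changes one constant in the BP equations
from $1/2$ to $1/2+O(2^{-k})$.
\item It corrects the BP marginals for loops, by a recursion with a built-in
safeguard. The correction is polynomially small in $n$ on average. It takes
polynomial time, with an exponent that depends on $k$ and $\alpha$.
\end{enumerate}
For large $k$, Theorem~\ref{thm:main} shows that this procedure succeeds with
high probability (w.h.p.) at every density below its spinodal point, which is
$(e+o_k(1))2^k/k$. For every $k\ge4$ it does so up to a fraction
$1-O(2^{-k})$ of that point. Behind this is Theorem~\ref{thm:tree}: in the
same range, reweighted BP on the tree damps every small error in its inputs,
at every stage of the decimation.

Section~\ref{sec:back} fixes the model and discusses earlier work.
Section~\ref{sec:alg} gives the algorithm and the main theorem. The tree is
studied in Section~\ref{sec:tree} and finite formulae in
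Section~\ref{sec:finite}. Section~\ref{sec:concl} lists what remains open.
The longer proofs are in the appendix.

\section{Random $k$-SAT and decimation: setting and earlier work}
\label{sec:back}

The random formula $G$ has a Poisson$(\alpha n)$ number of independent
clauses. Each has $k$ distinct uniform variables and uniform values $z_{ai}$.
Both $k$ and $\alpha>0$ are fixed as $n\to\infty$. Two variables in a common
clause are at distance one. The ball $\Ball(i,R)$ consists of the variables
within distance $R$ of $i$, together with the clauses that contain a variable
at distance less than $R$. For $R$ up to a small multiple of $\log n$ it looks
like a tree in which each variable has Poisson$(\alpha k)$ child clauses. The
branching number of this tree is $\Delta=\alpha k(k-1)$.

Ricci-Tersenghi and Semerjian \cite{RS} developed the heuristic analysis of
\cite{MRS} further. Rigorous work on BP-guided decimation for satisfiability
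has mostly shown failure, at densities above a large constant times $2^k/k$
\cite{CO,CP,GS}. Success up to the spinodal point is known for XORSAT
\cite{XOR}, where BP reduces to unit clause propagation. For models with
real-valued messages, Wang, He and Jiang \cite{WHJ} and Huang, Li and
Montanari \cite{HLM} showed that conditions on the tree make the BP error
$o(1)$ per step of the ideal sampler. This gives a total relative entropy
$o(n)$, which does not imply that a solution is ever found.

For large $k$, algorithms of other kinds reach higher densities than ours.
Solutions can be found \cite{Fix}, and even sampled \cite{GSZ,WYYZ}, up to
$(1+o_k(1))2^k\log k/k$. Also for large $k$, He, Li and Yang \cite{HLY} prove
local convergence of a uniform solution to the tree model, and count
solutions, up to the condensation threshold. Their counting guarantee does
not cover formulae in which variables have been fixed. For small $k\ge4$, the
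best explicit densities that we know for polynomial-time search are those of
Frieze and Suen \cite{FS}, as tabulated in \cite{AP}:
\begin{center}
\begin{tabular}{l|ccc}
 & $k=4$ & $k=5$ & $k=7$\\ \hline
Frieze and Suen & 5.54 & 9.63 & 33.23\\
Theorem~\ref{thm:main} & 5.92 & 12.15 & 42.59
\end{tabular}
\end{center}

Several of our tools are borrowed. BP for the weighted measure, and its link
with planting, were studied in \cite{KMZ}. Correcting BP by recomputing in
graphs with vertices removed goes back to \cite{MR,Weitz}, and \cite{HLY}
uses a projected recursion of this kind. We compare boundary conditions on
trees through degradation and a convex potential, as in \cite{RU,YP}. The
bound on correlations refines the pinning lemma of \cite{Mon}. The
decomposition of covariances along a pinning process is familiar from
localization schemes \cite{CE}.

\section{The decimation procedure}
\label{sec:alg}

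\subsection{Reweighted belief propagation}

Let $u$ be the root in $(0,1)$ of $2^ku=(1+u)^k$, and put $b=(1+u)/2$. Thus
$b^k=u\sim2^{-k}$. If clause $a$ has $f$ false literals under $x$, set
$\psi_a(x)=b^f(1-b)^{k-f}$ for $f<k$, and $\psi_a(x)=0$ for $f=k$. The measure
\[
 \mu_G(x)\propto\prod_a\psi_a(x)
\]
is supported on the solutions.

We identify a distribution on $\{0,1\}$ with the probability it gives to $1$,
and call it \emph{hard} if it is a point mass. When a variable sends the
message $\eta$ to a clause in which its false value is $z$, define
\begin{equation}\label{eq:y}
 w_z=b\,\eta(z)+(1-b)\,\eta(1-z),\qquad y_z=b\,\eta(z)/w_z .
\end{equation}
Let $p$ be the product of these $y$'s over $\partial a\setminus i$. Clause $a$
sends to $i$ the weight $b(1-p)$ for the value $z_{ai}$, and $1-b$ for the
other value. A variable multiplies the weights it receives and normalizes. A
fixed variable sends a hard message. With $b=1/2$ these would be the equations
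of \cite{MRS}. Our choice of $b$ makes the uniform messages a fixed point
before any variable is fixed.

\subsection{Loop correction and decimation}

Write $\hel^2(\mu,\nu)=\sum_s(\sqrt{\mu(s)}-\sqrt{\nu(s)})^2$. The algorithm
uses three radii $T\le g\le R/4$, each a small constant times $\log n$, and a
constant number $L$ of levels. These parameters, and $n$ itself, keep their
original values in recursive calls.

Let $U$ be the set of fixed variables. The estimate for a fixed variable is
always its point mass. Every other estimate is \emph{clipped} to
$[n^{-3},1-n^{-3}]$. The \emph{local marginal} $\nu_i^\loc$ is the clipped
marginal of $x_i$ in the formula $\Ball(i,R)$, given the fixed values there.
It is computed by one BP sweep if the ball is a tree, and by two if it has one
cycle. If there are more cycles we set it to $1/2$. Finally, $G^i$ is obtained
from $G$ by deleting the variables at distance less than $T$ from $i$,
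together with their clauses.

\begin{table}[ht]
\centering
\begin{tabular}{rl}
\hline
\multicolumn{2}{l}{Estimate$(\ell,G,x_U)$}\\ \hline
1: & compute $\nu^\loc$; {\bf if} $\ell=0$ {\bf return} $\nu^\loc$;\\
2: & {\bf for} each variable $i$\\
3: & \quad {\bf if} $\Ball(i,2g)$ has a cycle, set $\hat\nu_i=\nu_i^\loc$;\\
4: & \quad {\bf else} let $\eta=$ Estimate$(\ell-1,G^i,x_U)$, and let $\hat\nu_i$ be the clipped\\
   & \qquad BP marginal of $x_i$ in $\Ball(i,T)$ when each leaf $j$ at depth $T$ sends $\eta_j$;\\
5: & {\bf if} $\sum_i\hel^2(\hat\nu_i,\nu_i^\loc)\le n/\log^2n$ {\bf return} $\hat\nu$, {\bf else return} $\nu^\loc$.\\ \hline
\multicolumn{2}{l}{Decimation$(G)$}\\ \hline
1: & set $U=\emptyset$; {\bf for} each variable $i$, in uniformly random order\\
2: & \quad let $\nu=$ Estimate$(L,G,x_U)$; draw $x_i$ from $\nu_i$; add $i$ to $U$;\\
3: & {\bf return} $x$.\\ \hline
\end{tabular}
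\caption{The algorithm. It reports failure if a normalization vanishes or if
$x$ is not a solution.}
\label{tab:alg}
\end{table}

The procedure is given in Table~\ref{tab:alg}. In the tree model for $\mu_G$,
the frozen fraction solves
\begin{equation}\label{eq:phi}
 \phi=1-(1-\theta)e^{-r\phi^{k-1}},\qquad
 r=\frac{\alpha k(1-b)b^{k-1}}{1-b^k}=\frac{\alpha ku}{1+u}.
\end{equation}
This has the form of the large $k$ approximation in \cite{MRS}, but here it is
exact. The maximum of $(k-1)(1-\phi)\phi^{k-2}$ is $1/r_k$, where
$r_k=\big(\frac{k-1}{k-2}\big)^{k-2}$. So for $r<r_k$ equation \eqref{eq:phi}
has a unique solution $\phi(\theta)$, continuous in $\theta$, and a vertical
tangent appears at $r=r_k$. The spinodal point is therefore
\[
 \asp(k)=\frac{1+u}{ku}\Big(\frac{k-1}{k-2}\Big)^{k-2}
 =e\,\frac{2^k}{k}\,\big(1+O(1/k)\big).
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $k_0$ with the following property. Suppose that
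\begin{equation}\label{eq:hyp}
 k\ge k_0\ \text{ and }\ \alpha<\asp(k),\qquad\text{or}\qquad
 k\ge4\ \text{ and }\ \alpha<\asp(k)/(1+u)^2 .
\end{equation}
Then the parameters can be chosen so that the algorithm of
Table~\ref{tab:alg} uses polynomially many arithmetic operations and, for some
$\gamma>0$, the following hold w.h.p.\ over $G$.
\begin{enumerate}
\item[(a)] The law of the output is within total variation distance
$n^{-\gamma}$ of $\mu_G$. In particular, a solution is found with probability
$1-o(1)$.
\item[(b)] With probability $1-o(1)$, the number of frozen variables after $t$
steps is $n\phi(t/n)+o(n)$, uniformly in $t$.
\item[(c)] With probability $1-o(1)$, the marginals used in the $n$ steps
differ on average by at most $n^{-\gamma}$ from those given by $R$ iterations
of uncorrected reweighted BP, started from uniform messages.
\end{enumerate}
\end{theorem}

A formula with exactly $\lfloor\alpha n\rfloor$ clauses is also solved w.h.p.
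One first pads it with random clauses, up to a Poisson number at a slightly
larger density.

\subsection{Outline of the argument}

An error in one leaf of the tree travels to the root along a path. The
relative entropy that it creates has a series expansion. Each coefficient in
the series is the branching number $r(k-1)(1-m)m^{k-2}$ of a unit clause
cascade, with the frozen fraction $m$ replaced by a moment of the messages.
Below the spinodal point this number is less than one for \emph{every} $m$.
This is why implications control real-valued messages.

Errors in different leaves can also reinforce each other, for example when
all messages are slightly overconfident. The path estimate does not see this
effect. We show that its total size is minus a sum of covariances. Running
the decimation to its end writes that sum as a sum of squares plus smaller
terms, and this gives the bound we need.

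On a finite formula, line~4 of Estimate makes the inputs of a ball independent
of the ball. Line~5 keeps them in the region where the tree contracts. Each
level then gains a power of $n$, until the error reaches the size of the
correlations between distant variables. Averaged over the run, that size is
$o(1/n)$.

\section{The tree model and its stability}
\label{sec:tree}

From now on we assume \eqref{eq:hyp}. Constants $C$ depend only on $k$ and
$\alpha$. We write $H$ for entropy, $I$ for mutual information and $D$ for
relative entropy. Two elementary facts will be used repeatedly.
\begin{enumerate}
\item[(E1)] $D(\mu\|\nu)\ge\hel^2(\mu,\nu)$, and $D(\mu\|\nu)$ is within
absolute constant factors of
$\sum_s(\sqrt{\mu(s)}-\sqrt{\nu(s)})^2\big(1+\log_+\frac{\mu(s)}{\nu(s)}\big)$.
Hence $D\le C\hel^2\log n$ when $\nu$ is clipped. Also
$D(\mu\|\nu)\le C[D(\mu\|\mu')+D(\mu'\|\nu)]$ when the log-odds of $\mu$ and
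$\mu'$ differ by at most one.
\item[(E2)] (Data processing.) Suppose a random vector of law $P$ is observed
through any channel. The posteriors computed from the priors $P$ and $Q$ have
expected relative entropy at most $D(P\|Q)$.
\end{enumerate}

The \emph{planted model} on a given factor graph is defined as follows. Draw
$x$ uniformly. In each clause make the literals false independently with
probability $b$, conditioned on not all being false. This determines the
$z_{ai}$. Give each variable an independent uniform label $t_i\in[0,1]$. At
time $\theta$ we observe the formula, the labels, and the values $x_i$ with
$t_i\le\theta$. The posterior of $x$ is $\mu_G$ conditioned on these values,
so this is the ideal decimation process. On a tree, BP computes its marginals
exactly.

Suppose that the children of the root of the random tree send independent
messages of law $\pi$, and that their values are drawn from these messages.
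Let $\Phi\pi=\Phi_\theta\pi$ be the law of the posterior at the root. It is
\emph{symmetric}, that is, invariant under $\eta\mapsto1-\eta$. Let
$\pi_\theta$ be the law of the root posterior on the infinite tree. It is a
fixed point of $\Phi$.

Draw $\eta$ from $\pi$, then $z$ with probability $w_z$, and put $Y=y_z$. This
is the posterior probability that a literal is false, before conditioning on
the clause being satisfied. Define
\[
 m_j(\pi)=\E[Y^j]/b,\qquad 1\le j\le\infty .
\]
Then $m_1=1$, and $m_\infty$ is the probability that $\eta$ is hard. The root
is hard exactly when it is fixed or some clause has $p=1$. So $\Phi$ acts on
$m_\infty$ by the right side of \eqref{eq:phi}, and
$m_\infty(\pi_\theta)=\phi(\theta)$.

On symmetric laws we use the distance
$|\pi-\pi'|=\sup_j|m_j(\pi)-m_j(\pi')|$. Since $m_j$ decreases to $m_\infty$,
convergence in this distance means weak convergence together with convergence
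of $m_\infty$. The map $(\pi,\theta)\mapsto\Phi_\theta\pi$ is continuous,
because a posterior is continuous in the priors whenever the observation has
positive probability. Write $\pi\preceq\pi'$ for the convex order, which means
that $\pi'$ is more informative. Both $\Phi$ and the $m_j$ are monotone for
this order.

Consider the tree of depth $s$ whose leaves, meaning its variables at depth
$s$, have law $\pi$. Let $f_i(\nu)$ be the BP output when leaf $i$ sends $\nu$
instead. Put
\[
 K_s(\mu,\nu)=\E\sum_{\text{leaves }i}D\big(f_i(\mu)\,\|\,f_i(\nu)\big),
\]
where $x_i$ is drawn from $\mu$ in the term for $i$.

\begin{lemma}\label{lem:path}
There are $\lambda<1$ and $\epsilon_0>0$ such that the following holds for all
$\theta$. Call $\pi$ \emph{admissible} if
$m_j(\Phi\pi)\ge m_j(\pi)-\epsilon_0$ for all $j$. If
$\pi,\dots,\Phi^{s-1}\pi$ are admissible, then
$K_s(\mu,\nu)\le\lambda^sD(\mu\|\nu)$.
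\end{lemma}

In particular, $\pi$ is admissible if $\pi\preceq\Phi\pi$. This covers the
tree cut at any depth $R$. Denote its root by $0$. Apply the lemma with $\mu$
the point mass at $x_l$ and $\nu$ the message of $l$ before it is fixed, and
use (E2) for the last step. For $1\le s\le R$ this gives
\begin{equation}\label{eq:far}
 \E\sum_{l:\,\dist(0,l)=s}
 I\big(x_0;x_l\mid\text{observations before time $t_l$, except $x_0$}\big)
 \le\Delta\lambda^{s-1}\log2 .
\end{equation}

Let $\pi_s^-$ and $\pi_s^+$ be the images under $\Phi^s$ of uniform messages
and of hard messages. Write $H(\pi)$ for the mean entropy under $\pi$.

\begin{lemma}\label{lem:unique}
Uniformly in $\theta$ we have $H(\pi_s^-)-H(\pi_s^+)\le C\lambda^s$ and
$\sup_\pi|\Phi^s\pi-\pi_\theta|\to0$. The map $\theta\mapsto\pi_\theta$ is
continuous.
\end{lemma}

Lemma~\ref{lem:unique} concerns inputs that are true posteriors. The inputs of
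the algorithm are not, so we linearize BP. A \emph{perturbation} is a random
shift $\delta$ of the log-odds of a message $\eta$, such that the variable has
law $\eta$ given $(\eta,\delta)$. Its norm is
$\|\delta\|^2=\E[\eta(1-\eta)\delta^2]$.

Let $v$ be the posterior variance of $x_0$. Put $J_i=\Cov(x_0,x_i)/v$, or
$J_i=0$ if $v=0$. These coefficients multiply along paths. Independent copies
of $(\eta,\delta)$ at the children produce at the root the perturbation
\[
 \Lin\delta=\sum_{a\ni0}\delta_a,\qquad
 \delta_a=\sum_{i\in\partial a\setminus0}J_i\delta_i .
\]
For admissible $\pi$, Lemma~\ref{lem:path} at second order reads
\begin{equation}\label{eq:diag}
 \E\sum_{\text{children }i}vJ_i^2\delta_i^2\le\lambda\|\delta\|^2 .
\end{equation}
To describe the cross terms, put $\kappa=\alpha k/(1-b^k)$ and
\[
 \xi_j(\delta)=\E\big[Y^j(1-Y)(2z-1)\delta\big],\qquad
 [\zeta,\delta]=\kappa(k-1)\sum_{j\ge1}(bm_j)^{k-2}\xi_j(\zeta)\xi_j(\delta).
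\]

\begin{lemma}\label{lem:cross}
If $\pi$ is admissible, then
\begin{equation}\label{eq:step}
 \|\Lin\delta\|^2\le\lambda\|\delta\|^2+C\sum_jm_j^{k-3}\xi_j(\delta)^2 .
\end{equation}
Now let $\pi=\pi_\theta$, and let $\zeta,\delta$ be functions of the observed
infinite tree. Write $\zeta_{0\to a}$ for the value of $\zeta$ when clause $a$
is removed. Then
\begin{equation}\label{eq:pair}
 \E\Big[v\sum_{a\ni0}\zeta_{0\to a}\,\delta_a\Big]=-[\zeta,\delta],\qquad
 [\Lin\zeta,\delta]=[\zeta,\Lin\delta],\qquad [\Lin\delta,\delta]\ge0 .
\end{equation}
\end{lemma}

Let $\beta_s(\pi,\theta)$ be the supremum of $\|\Lin^s\delta\|^2/\|\delta\|^2$
over perturbations of messages of law $\pi$.

\begin{lemma}\label{lem:linear}
There are $C$ and $\rho<1$ such that, for each $s$, we have
$\beta_s(\pi,\theta)\le C\rho^s$ for all $\theta$ and all symmetric $\pi$ with
$|\pi-\pi_\theta|$ small enough in terms of $s$.
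\end{lemma}

Together these lemmas give the nonlinear statement that the algorithm needs.

\begin{theorem}\label{thm:tree}
Under \eqref{eq:hyp} there are $C$, $\rho<1$ and $h_0>0$ such that the
following holds for all $\theta$ and $T$. Give the leaves of the planted tree
of depth $T$ independent copies of an arbitrary random pair $(\mu,\nu)$, and
draw their values from $\mu$. Let $f(\mu)$ and $f(\nu)$ be the two BP outputs
at the root. If $h=\E D(\mu\|\nu)\le h_0$, then
\[
 \E D\big(f(\mu)\,\|\,f(\nu)\big)\le C\rho^Th .
\]
\end{theorem}

\section{From trees to formulae}
\label{sec:finite}

The weights let us replace the random formula by the planted one.

\begin{lemma}\label{lem:contig}
The random formula and the planted formula are mutually contiguous.
\end{lemma}

We now work in the planted model. Let $\mu_i$ be the posterior marginal at
time $\theta$. For vectors of marginals write
$\bar\hel^2=\frac1n\sum_i\hel^2$. Let $U$ be a uniform set of $t$ variables,
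let $j\ne l$ be uniform outside $U$, and put
\[
 \iota_t=\E\big[I(x_j;x_l\mid G,x_U)\,\mathbf 1\{\dist(j,l)>g\}\big].
\]
The pinning lemma \cite{Mon} gives $\sum_t\iota_t\le\log2$. Part (c) below
improves this, because nearby pairs use up almost all of that bound.

\begin{lemma}\label{lem:local}
If $R/\log n$ and then $g/R$ are small enough positive constants, there is
$\gamma_1>0$ such that, for large $n$ and all $\theta$:
\begin{enumerate}
\item[(a)] $\bar\hel^2(\mu,\nu^\loc)\le n^{-\gamma_1}$ with probability at
least $1-n^{-2}$;
\item[(b)] $\E\big[\hel^2(\mu_i,\nu_i^\loc)\,
\mathbf 1\{\Ball(i,2g)\text{ has a cycle}\}\big]\le n^{-1-\gamma_1}$;
\item[(c)] $\sum_t\iota_t\le n^{-\gamma_1}$.
\end{enumerate}
\end{lemma}

Let $\nu^{(\ell)}$ be the output of Estimate at level $\ell$, and put
\[
 e_\ell=\int_0^{1-n^{-2}}\E\,\bar\hel^2(\mu,\nu^{(\ell)})\,
 \frac{d\theta}{1-\theta}.
\]

\begin{lemma}\label{lem:cavity}
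With $\rho$ as in Theorem~\ref{thm:tree}, for $\ell\ge1$ and $1\le T\le g$,
\[
 e_\ell\le C\rho^T(\log n)\,e_{\ell-1}+C^Tn^{-1-\gamma_1}\log n .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $T/\log n$ so small that $C^T\le n^{\gamma_1/4}$. The factor
$C\rho^T\log n$ is then at most a negative power of $n$. Since
$e_0\le4\log n$, a constant $L$ gives $e_L\le n^{-1-\gamma_1/2}$. Each call
makes at most $n$ recursive calls, so the cost is $n^{L+O(1)}$.

Order the variables by their labels. Given $t_i=\theta$, the state just before
$i$ is fixed is the state at time $\theta$ conditioned on $t_i>\theta$. Fixed
variables have zero error. Let $Q$ be the law of the output, given $G$ and the
order. The chain rule and (E1) give
\[
 \E D(\mu_G\|Q)\le Cn\log n\,(e_L+n^{-2})\le n^{-\gamma_1/4}.
\]
Here $n^{-2}$ accounts for labels above $1-n^{-2}$. The inequalities of Markov
and Pinsker prove (a) for the planted formula, jointly for the order and the
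output. It is therefore enough to prove (b) and (c) along the ideal process.

Unit clause propagation only derives planted values. Fix $\theta$ and $s$. A
variable is frozen if it is frozen by the fixed values in its ball of radius
$s$. Conversely, if it is frozen, then it is frozen by those values together
with all values at distance $s$. The densities of these two local events
converge in probability to $m_\infty(\pi_s^-)$ or more, and to
$m_\infty(\pi_s^+)$. Both quantities tend to $\phi(\theta)$. The frozen set
grows with time and $\phi$ is continuous, so (b) follows.

If $\Ball(i,R)$ is a tree, then $\nu_i^\loc$ is the clipped BP marginal after
$R$ iterations. This holds with probability $1-O(n^{-1/2})$. So (c) follows
from Lemma~\ref{lem:local}(a), the bound on $e_L$, and Markov's inequality.
Lemma~\ref{lem:contig} carries all three statements to the random formula.
\end{proof}

\section{Conclusions and open problems}
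\label{sec:concl}

For large $k$, the criterion of \cite{MRS} is sufficient for our procedure: as
long as unit clause cascades stay subcritical, decimation can be carried out
accurately in polynomial time. The relation $b^k=2b-1$ was needed only for
Lemma~\ref{lem:contig} and to simplify $r$. With $b=1/2$ the same proof applies
to the unweighted equations on \emph{planted} formulae, for every $k\ge4$ and
$\alpha<(2^k-1)r_k/k$.

We have not proved the conjecture for the algorithm of \cite{MRS} itself. To
remove the loop correction, one would need to show that BP messages still
depend only weakly on a distant ball after many iterations. To remove the
weights, one would need a substitute for planting. We also make no claim of
failure above $\asp$. The simulations in \cite{RS} suggest that decimation can
survive somewhat beyond the spinodal point.

\appendix
\section*{Appendix}

We use Mecke's formula throughout. The expected sum over the clauses at the
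root equals $\alpha k$ times the expectation for one extra clause attached to
an independent copy of the tree. For the extra clause, let
$y_0,\dots,y_{k-1}$ be independent copies of $Y$. Here $y_0$ is built from the
law $\Phi\pi$ of the root and the others from $\pi$. Put $p=y_1\cdots y_{k-1}$.
Conditioning on the clause being satisfied gives weight $y_0(1-p)/(1-b^k)$ to
the false value of the root, and $(1-y_0)/(1-b^k)$ to the true value.

\begin{proof}[Proof of Lemma~\ref{lem:path}]
It suffices to treat $s=1$ and iterate, since the value of the parent of leaf
$i$ is again distributed according to the first of its two messages. Let
$\Lambda(A,B)=A\log\frac A{A+B}+B\log\frac B{A+B}$ and $q=y_2\cdots y_{k-1}$.
Define
\[
 \Gamma(y)=\kappa(k-1)\,\E\Lambda\big(y_0(1-qy),1-y_0\big),\qquad
 F(\eta)=\sum_zw_z\Gamma(y_z).
\]
The function $\Lambda$ is homogeneous of degree one, and the unnormalized
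weights of the root are linear in the message $\eta$ of the leaf. Hence
\[
 K_1(\mu,\nu)=F(\mu)-F(\nu)-F'(\nu)(\mu-\nu).
\]
The same expression with $-H$ in place of $F$ is $D(\mu\|\nu)$. So we must
show that $\eta(1-\eta)F''(\eta)\le\lambda$.

The second derivative in $y$ of the expression under $\E$ is
\[
 \frac{y_0q^2}{1-qy}-\frac{y_0^2q^2}{1-y_0qy}
 =\sum_{j\ge2}(y_0-y_0^j)\,q^jy^{j-2}.
\]
Both $w_z$ and $w_zy_z$ are affine in $\eta$. Therefore
$F''=\sum_zw_z\Gamma''(y_z)(y_z')^2$, where $|y_z'|=b(1-b)/w_z^2$. Using
$\kappa b^{k-1}(1-b)=r$, we obtain
\begin{gather*}
 \eta(1-\eta)F''(\eta)=\sum_{j\ge2}r(k-1)\big(1-m_j(\Phi\pi)\big)\,
 m_j(\pi)^{k-2}\,\omega_j,\\
 \omega_j=\sum_z\eta(z)\frac{b^2}{w_z^2}\,y_z^{j-2}(1-y_z).
\end{gather*}
Put $\vartheta(m)=r_k(k-1)(1-m)m^{k-2}\le1$. For admissible $\pi$, the
coefficient of $\omega_j$ is at most
$(\alpha/\asp)\vartheta(m_j)+r(k-1)\epsilon_0$. With $t=2\eta-1$,
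\[
 \sum_{j\ge2}\omega_j=(1+u)^2\,\frac{1-(2u-u^2)t^2}{(1-u^2t^2)^2}\le(1+u)^2,
\]
because $u\le2/3$. Taking $\epsilon_0$ small settles the second case of
\eqref{eq:hyp}.

For the first case we show that $\sum_j\vartheta(m_j)\omega_j\le1$ when $k$ is
large. All constants in this paragraph are absolute. The last display equals
$1$ at $t^2=1$, so it is $1+O(u(1-t^2))$. Both $\omega_2$ and $\omega_3$ are at
least $c(1-t^2)$. From $w_zy_z(1-y_z)=b(1-b)\eta(1-\eta)/w_z$ we get
$\E Y^2(1-Y)=(\frac12+O(u))\,\E Y(1-Y)$, that is,
\[
 1-m_3=\big(\tfrac32+O(u)\big)(1-m_2).
\]
Also $\vartheta(m)\le(1+o_k(1))xe^{1-x}$ with $x=(k-2)(1-m)$, and $xe^{1-x}$ is
close to $1$ only near $x=1$. So one of $\vartheta(m_2)$ and $\vartheta(m_3)$
is at most $1-c'$. This saves $cc'(1-t^2)$, which exceeds $O(u(1-t^2))$ for
large $k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unique}]
Let $\pi\preceq\pi'$, and couple messages $\eta,\eta'$ with these laws so that
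$\E[\eta'|\eta]=\eta$. Then $H(\pi)-H(\pi')=\E D(\eta'\|\eta)$. Let each child
use $\eta'$ with probability $t$ and $\eta$ otherwise. The derivative in $t$
of the entropy at the root is $-\E K_1(\eta',\eta)$. So if all mixtures of
$\pi$ and $\pi'$ are admissible, then
\begin{equation}\label{eq:gap}
 H(\Phi\pi)-H(\Phi\pi')\le\lambda\big(H(\pi)-H(\pi')\big).
\end{equation}

For $\theta'>\theta$, the sequence $\Phi_{\theta'}^s\pi_\theta$ is increasing
and dominates $\pi_s^-(\theta')$. A mixture of two consecutive terms is below
the later one, and its image is above the later one, so it is admissible. The
first drop in entropy is at most $(\theta'-\theta)\log2$. Summing
\eqref{eq:gap} gives
\begin{equation}\label{eq:lip}
 0\le H(\pi_\theta)-H(\pi_{\theta'})\le(\theta'-\theta)\log2/(1-\lambda).
\end{equation}

Let $S$ be the set of $\theta$ for which $H(\pi_s^+)\to H(\pi_\theta)$. It
contains $1$. It is closed under decreasing limits, by \eqref{eq:lip} and
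because $H(\pi_s^+)$ decreases with $\theta$.

Let $\theta_0\in S$. Both sequences $\pi_s^\pm$ converge weakly to
$\pi_{\theta_0}$, and $m_\infty(\pi_s^\pm)\to\phi(\theta_0)$. Hence
$|\pi_s^+-\pi_s^-|\to0$. So for some $s_0$ we have
$|\pi_{s_0}^+-\pi_{s_0}^-|\le\epsilon_0$ at all $\theta$ near $\theta_0$. The
map $\Phi$ preserves the order interval between these two laws, so every law
in it is admissible. Now \eqref{eq:gap} gives the bound $C\lambda^s$ in a
neighborhood of $\theta_0$. Thus $S$ is open, and $S=[0,1]$. The constant is
uniform by compactness.

Finally, $|\pi_s^+-\pi_s^-|\to0$ uniformly, by Dini's theorem. The remaining
claims follow from $\pi_s^-\preceq\Phi^s\pi\preceq\pi_s^+$ for $s\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Observing $z$ reduces the variance on average, so
$\E Y(1-Y)\delta^2\le\|\delta\|^2$. By Cauchy--Schwarz, the linear functionals
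$\xi_j$ satisfy
\begin{equation}\label{eq:HS}
 \sum_{j>J}\|\xi_j\|^2\le\sum_{j>J}\E Y^{2j-1}(1-Y)\le m_{2J+1}-m_\infty\le1 .
\end{equation}
This also justifies the series expansions below.

Write $\tilde\delta=(2z-1)\delta$ for the shift toward the false value. In the
extra clause, $p$ changes by $\dot p=p\sum_{i\ge1}(1-y_i)\tilde\delta_i$. This
shifts the root by $\tilde\delta_a=-\dot p/(1-p)$. The total weight
$1-y_0p$, multiplied by $v$, is $y_0(1-y_0)(1-p)/(1-y_0p)$. So the first
expectation in \eqref{eq:pair} equals
\[
 -\kappa\,\E\frac{y_0(1-y_0)\tilde\zeta\,\dot p}{1-y_0p}
 =-\kappa\sum_{j\ge1}\xi_j(\zeta)\,\E[p^{j-1}\dot p]=-[\zeta,\delta].
\]
Replacing $\zeta$ by $\Lin\zeta$ gives
$[\Lin\zeta,\delta]=-\E[v\sum_{a\ne a'}\zeta_{a'}\delta_a]$, which is symmetric
in $\zeta$ and $\delta$. In the same way, for any $\pi$,
\[
 \E\Big[v\sum_a\delta_a^2\Big]
 =\kappa\sum_{j\ge2}\E[y_0-y_0^j]\,\E[p^{j-2}\dot p^2].
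\]
The diagonal terms of $\dot p^2$ give the left side of \eqref{eq:diag}. The
other terms of $\E[p^{j-2}\dot p^2]$ add up to
$(k-1)(k-2)(bm_j)^{k-3}\xi_j(\delta)^2$.

It remains to show, for any $\pi$, that
$X=\E[v\sum_{a\ne a'}\delta_a\delta_{a'}]\le0$. Take as reference law the one
in which the false values of the root are uniform and no clause is conditioned
to be satisfied. Let $\ell_a(s)$ be the likelihood ratio of clause $a$ given
$x_0=s$, and put $W_s=\prod_a\ell_a(s)$. Then
\[
 X=\frac{1-\theta}2\,\E_{\rm ref}\Big[\frac{W_0W_1}{W_0+W_1}
 \sum_{a\ne a'}\delta_a\delta_{a'}\Big],\qquad
 \frac{W_0W_1}{W_0+W_1}=\int_{\mathbb R}
 \frac{W_0^{1/2+{\rm i}\omega}W_1^{1/2-{\rm i}\omega}}{2\cosh\pi\omega}\,d\omega .
\]
Put $g_a=\ell_a(0)^{1/2+{\rm i}\omega}\ell_a(1)^{1/2-{\rm i}\omega}$. We have
$\E_{\rm ref}|g_a\delta_a|\le C\,\E[|\dot p|/\sqrt{1-p}\,]\le C\|\delta\|$, so
the integral and the expectation may be exchanged. The clauses form a Poisson
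process, and therefore
\[
 \E_{\rm ref}\Big[\prod_ag_a\sum_{a\ne a'}\delta_a\delta_{a'}\Big]
 =e^{\alpha k(\E_{\rm ref}g_a-1)}\big(\alpha k\,\E_{\rm ref}[g_a\delta_a]\big)^2 .
\]
Flipping the false value of the root conjugates $g_a$ and changes the sign of
$\delta_a$. So $\E_{\rm ref}g_a$ is real and $\E_{\rm ref}[g_a\delta_a]$ is
purely imaginary. The last display is thus at most zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Given the observations, $vJ_i^2\delta_i^2$ is the variance of the conditional
mean of $\delta_i(x_i-\eta_i)$ given $x_0$. Its expectation, given the number
of children, is therefore at most $\|\delta\|^2$. By Cauchy--Schwarz, for every
$\pi$,
\begin{equation}\label{eq:crude}
 \Big\|\sum_{\text{children }i}|J_i\delta_i|\Big\|\le C\|\delta\| .
\end{equation}

\emph{Step 1: continuity.} Let
$A_s(\pi,\theta)=\sum_j\|\xi_j\circ\Lin^s\|^2$. Near a fixed point the first
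$s$ iterates are admissible, so \eqref{eq:HS} and \eqref{eq:step} give
\begin{equation}\label{eq:Abeta}
 A_s\le\beta_s,\qquad \beta_s\le\lambda^s+C\sum_{t<s}\lambda^{s-1-t}A_t .
\end{equation}
We claim that $A_s$ is continuous. By \eqref{eq:y},
$\xi_j(\delta)=\E[\eta(1-\eta)h_j(\eta)\delta]$ for a bounded continuous $h_j$.
Put $\Psi=(x_0-\eta_0)h_j(\eta_0)$. Then
\[
 \xi_j(\Lin^s\delta)=\E\sum_{\text{leaves }i}\Psi\,(x_i-\eta_i)\delta_i
 =\E\big[\eta(1-\eta)h_{s,j}(\eta)\delta\big].
\]
Here $h_{s,j}(\eta)$ is the sum over leaves $i$ of the change in the mean of
$\Psi$ when $x_i$ goes from $0$ to $1$ and leaf $i$ sends $\eta$. It is
bounded, and continuous in $(\eta,\pi,\theta)$ for $0<\eta<1$. So each term
$\E[\eta(1-\eta)h_{s,j}^2]$ of $A_s$ is continuous. The tails of the sum over
$j$ are locally uniformly small by \eqref{eq:HS} and \eqref{eq:crude}. This
proves the claim. The formula also shows that $\xi_j(\Lin^s\delta)$ depends on
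$\delta$ only through $\E[\delta|\eta]$.

Call $\theta$ \emph{stable} if $\beta_s(\pi_\theta,\theta)$ decays
exponentially. At a fixed point $\beta_s$ is submultiplicative. So by
\eqref{eq:Abeta} and continuity, the stable set is open, with locally uniform
constants. For the same reason, a limit of points that are stable with common
constants is stable, and the lemma follows once every $\theta$ is stable. The
point $\theta=1$ is trivially stable. It thus suffices to prove the following
bound, with $C$ independent of $\theta$:
\begin{equation}\label{eq:apriori}
 \text{if all of $[\theta,1]$ is stable, then at time $\theta$}\quad
 \sum_{s\ge0}\|\Lin^s\delta\|^2\le C\|\delta\|^2 .
\end{equation}
Indeed, by \eqref{eq:apriori} the sum on the left shrinks by a factor $1-1/C$
when $\delta$ is replaced by $\Lin\delta$.

We will show that
\begin{equation}\label{eq:sum}
 \sum_{s\ge0}[\delta,\Lin^s\delta]\le C\|\delta\|^2 .
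\end{equation}
By the remark above we may take $\delta$ to be a function of $\eta$. All terms
are nonnegative by \eqref{eq:pair}, so by Fatou's lemma we may take this
function bounded. The even terms are $[\Lin^s\delta,\Lin^s\delta]$. Since
$k\ge4$, we have $m^{k-3}\le\epsilon+m^{k-2}/\epsilon$. So \eqref{eq:step} and
\eqref{eq:HS} give
$\|\Lin\delta\|^2\le\frac{1+\lambda}2\|\delta\|^2+C[\delta,\delta]$. Hence
\eqref{eq:sum} implies \eqref{eq:apriori}.

\emph{Step 2: running the decimation forward.} Work on the infinite tree. Let
$\delta_{i\to a}$ be the function $\delta$ evaluated at the time-$\theta$
message from $i$ to $a$. Write $\delta_{i\to j}=\delta_{i\to a}$ when $a$ is
the first clause on the path from $i$ to $j$. Let $\delta_i$ be the value for
the message from $i$ to its parent, or for the posterior if $i=0$. These
numbers are known at time $\theta$, and we keep them unchanged at later times.
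By \eqref{eq:pair}, for $s\ge1$,
\begin{equation}\label{eq:cov}
 [\delta,\Lin^{s-1}\delta]=-\E\sum_{j:\,\dist(0,j)=s}
 \delta_{0\to j}\delta_{j\to0}\Cov_\theta(x_0,x_j).
\end{equation}

The posterior means $\mu_i(\cdot)$ are martingales in time. Let
$\nabla_l\mu_i$ be the jump at time $t_l$. Then
\[
 x_0-\mu_0(\theta)=\sum_{l:\,t_l>\theta}\nabla_l\mu_0\qquad\text{in }L^2 .
\]
Indeed, this is trivial on the tree cut at depth $R$. There, by \eqref{eq:far}
and Pinsker's inequality, the terms beyond distance $s$ have total mean square
at most $C\lambda^s$. Let $R\to\infty$ and then $s\to\infty$.

It follows that $\Cov_\theta(x_0,x_j)$ is the conditional expectation at time
$\theta$ of $\sum_{l:\,t_l>\theta}\nabla_l\mu_0\nabla_l\mu_j$. Just before
$t_l$, the term for $l$ has conditional mean
$\Cov(x_0,x_l)\Cov(x_j,x_l)/\operatorname{Var}(x_l)$.

The marked Poisson tree is unimodular \cite{AL}: the expected sum over $l$ of
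a function of the pair $(0,l)$ is unchanged when $0$ and $l$ are exchanged.
For fixed $s$ our sums converge absolutely, by Cauchy--Schwarz. Making $l$ the
root in \eqref{eq:cov} and integrating over its label gives
\begin{equation}\label{eq:mt}
 [\delta,\Lin^{s-1}\delta]=-\int_\theta^1\E_{\theta'}\Big[
 \sum_{(i,j):\,\dist(i,j)=s}vJ_iJ_j\,\delta_{i\to j}\delta_{j\to i}\Big]
 \frac{d\theta'}{1-\theta'} .
\end{equation}
In this integrand and those below, $v$, $J$, $\Lin$ and the norm refer to time
$\theta'$.

\emph{Step 3: completing the square.} We sum \eqref{eq:mt} over $s$. Group the
pairs $(i,j)$ by the depth $s_0$ of their last common ancestor variable, by
their distances $s_1,s_2$ from it, and by whether their paths leave it through
the same clause. Stability is uniform on the compact interval $[\theta,1]$. So
by \eqref{eq:diag} and \eqref{eq:crude}, each group has expectation
$O\big((1-\theta')\lambda^{s_0}\rho_1^{s_1+s_2}\big)$ for some $\rho_1<1$. The
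groups may therefore be summed in any order. This is the only use of the
hypothesis in \eqref{eq:apriori}, and its constants do not enter the bound.

Put $V=\sum_{s\ge0}\Lin^s\delta$, so that $V=\delta+\Lin V$. If neither of
$i,j$ is an ancestor of the other, then
$\delta_{i\to j}\delta_{j\to i}=\delta_i\delta_j$. Adding and subtracting the
remaining pairs, we find that the sum over $s$ of the expectations in
\eqref{eq:mt} is
\begin{equation}\label{eq:square}
 \|V\|^2+\E_{\theta'}\sum_ivJ_i^2
 \Big(-\delta_i^2-2\delta_i(\Lin V)_i+2\sum_a\delta_{i\to a}V_a\Big).
\end{equation}
Here $a$ runs over the child clauses of $i$, and $V_a$ is the contribution of
$a$ to $(\Lin V)_i$. By \eqref{eq:diag} and \eqref{eq:crude},
\[
 \E_{\theta'}\sum_ivJ_i^2\Big((\Lin V)_i^2+\sum_aV_a^2\Big)
 \le\frac{C}{1-\lambda}\|V\|^2 .
\]
So the terms of \eqref{eq:square} that are linear in $V$ can be absorbed in
$\|V\|^2$, and \eqref{eq:square} is at least
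$-C\,\E_{\theta'}\sum_ivJ_i^2(\delta_i^2+\sum_a\delta_{i\to a}^2)$.

Integrate this bound and move the root back to $i$. The expected sum of the
squared jumps of $\mu_0$ after time $\theta$ is the variance at time $\theta$.
Hence
\[
 \sum_{s\ge0}[\delta,\Lin^s\delta]
 \le C\,\E_\theta\Big[v\Big(\delta_0^2+\sum_{a\ni0}\delta_{0\to a}^2\Big)\Big]
 \le C(1+\alpha k)\|\delta\|^2 .
\]
The last step is Mecke's formula, with the fact that an extra clause reduces
the variance on average. This proves \eqref{eq:sum}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
By (E2), one level multiplies $h$ by at most $\Delta$. It is therefore enough
to find $s$, $s_0$ and $h_1>0$ with the following property: if the pairs
$(\mu,\nu)$ have already passed through at least $s_0$ levels and $h\le h_1$,
then $s$ further levels halve $h$.

Let $N$ be the number of leaves in these $s$ levels. Fix a small $\sigma>0$.
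Call a pair \emph{exceptional} if $\mu\ne\nu$ and their log-odds differ by
more than $\sigma$. Put $\tilde\nu=\mu$ for exceptional pairs and
$\tilde\nu=\nu$ for the others.

For fixed $\sigma$, the probability $\epsilon$ of being exceptional tends to
zero as $s_0\to\infty$ and $h_1\to0$, uniformly in $\theta$. To see this, note
that $\prob(\mu\notin[c,1-c])\le\phi+o(1)$ as $c\to0$ and $s_0\to\infty$, by
Lemma~\ref{lem:unique} and compactness. On the other hand, $\nu$ is hard with
probability at least $m_\infty(\pi_{s_0}^-)=\phi-o(1)$, and then $\mu=\nu$.
Finally, an exceptional pair with $\mu\in[c,1-c]$ has $D(\mu\|\nu)$ bounded
below in terms of $c$ and $\sigma$.

Let $\mathcal A$ be the event that $N\le1/\sigma$ and at most one leaf is
exceptional. Apply (E2) given the tree and the pairs. The complement of
$\mathcal A$ then contributes at most
\[
 \big(\E[N;N>1/\sigma]+\epsilon\,\E N^2\big)h .
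\]
On $\mathcal A$, the log-odds of $f(\mu)$ and $f(\tilde\nu)$ differ by at most
$N\sigma\le1$. By (E1) we may bound $D(f(\mu)\|f(\tilde\nu))$ and
$D(f(\tilde\nu)\|f(\nu))$ separately.

For the second, draw the leaves from $\tilde\nu$ instead of $\mu$. On
$\mathcal A$ this costs a factor at most $e$. The law of $\tilde\nu$ is within
distance $O(\sigma)$ of the law of $\mu$, since $jy^j(1-y)\le1$. Its first $s$
iterates are thus admissible when $\sigma$ is small and $s_0$ is large. Summing
over the position of the exceptional leaf, Lemma~\ref{lem:path} gives the bound
$e\lambda^sh$.

For the first, write
$\tilde\nu_i(x_i)/\mu_i(x_i)=1+\varepsilon_i$ with
$\varepsilon_i=\delta_i(x_i-\mu_i)$. The $\varepsilon_i$ are independent and
centered, with variance $\|\delta\|^2\le C\min(h,\sigma^2)$. Let $W$ be the
conditional mean of $\prod_i(1+\varepsilon_i)$ given $x_0$ and the
observations, including the pairs. Let $\overline W$ be its conditional mean
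given the observations alone. Then
$f(\tilde\nu)(x_0)/f(\mu)(x_0)=W/\overline W$. On $\mathcal A$ both $W$ and
$\overline W$ lie in $[1/e,e]$, so the contribution is at most
$C\,\E[(W-\overline W)^2;N\le1/\sigma]$.

The linear part $\sum_i\varepsilon_i$ of the product contributes
$(\Lin^s\delta)(x_0-f(\mu))$ to $W-\overline W$. Given $N\le1/\sigma$, the
terms of higher order have mean square
\[
 (1+\|\delta\|^2)^N-1-N\|\delta\|^2\le N^2\|\delta\|^4 .
\]
By Lemma~\ref{lem:linear}, the first relative entropy thus contributes at most
$C(\rho^s+h\,\E N^2)h$.

Altogether $h$ is multiplied by at most
\[
 C(\lambda^s+\rho^s)+\E[N;N>1/\sigma]+C(\epsilon+h_1)\,\E N^2 .
\]
Choose $s$, then $\sigma$, and then $s_0$ and $h_1$, to make this at most
$1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contig}]
Code false and true literals by $+1$ and $-1$. In a planted clause, the product
of $j\ge1$ literals has mean $\chi_j=(u^j-u)/(1-u)$. Thus $\chi_1=0$ and
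$\chi_2=-u$. Put $c_j=\binom kj\chi_j^2$. The likelihood ratio $Z$ of the
planted formula to the random one satisfies
\[
 \E Z^2=\E\exp\Big(\alpha n\sum_{j\ge2}c_jE_j\Big).
\]
Here $E_j$ is the average product of $j$ distinct coordinates of a uniform
vector in $\{\pm1\}^n$. We have $E_j=E_1^j+O(1/n)$, and the rate function of
$E_1$ at $q$ is at least $q^2/2+q^4/12$.

We claim that $\alpha\sum_jc_j|q|^j\le0.99\,(q^2/2+q^4/12)$ for $|q|\le1$.
\begin{itemize}
\item For $k=4$ we have $u<0.0874$ and $\alpha<5.93$. So
$\alpha(c_2+c_3)<0.49$ and $\alpha c_4<0.06$.
\item For $k\ge5$ use $\sum_jc_j\le(2^k-k-1)u^2/(1-u)^2$. When $k=5$ we have
$u<0.0376$ and $\alpha<12.16$, so $\alpha\sum_jc_j<0.49$.
\item For $k\ge6$ we have $u<0.018$ and $(2^k-k-1)u=(1+u)^k-(k+1)u\le1$. So
$\asp\sum_jc_j\le e(1+u)/(k(1-u)^2)<0.49$.
\end{itemize}
The exponential is therefore uniformly integrable. Now $nE_2$ converges in law
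to $\mathcal N^2-1$ for a standard normal $\mathcal N$, and $nE_j\to0$ in
probability for $j\ge3$. With $\tau=2\alpha c_2=\Delta u^2<1$, this gives
\[
 \E Z^2\to e^{-\tau/2}(1-\tau)^{-1/2}=\exp\sum_{l\ge2}\frac{\tau^l}{2l}.
\]

Classify the cycles through $l\ge2$ clauses by the parity of the sum of their
$2l$ values $z_{ai}$. By the usual factorial moments, the counts are
asymptotically independent and Poisson in both models. The means are
$a_l=\Delta^l/4l$ in the random formula, and $a_l(1\pm(-u)^l)$ in the planted
one.

Janson's theorem \cite[Theorem~1]{Jan} gives mutual contiguity under the
following conditions: the limiting means are $a_i$ and $a_i(1+d_i)$, all
$d_i>-1$, and $\E Z^2\to\exp\sum_ia_id_i^2<\infty$. These hold here, since
$\sum_ia_id_i^2=\sum_{l\ge2}\tau^l/2l$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
We use standard consequences of breadth-first exploration. Balls are dominated
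by a branching process, so $\E|\Ball(i,s)|^p\le C_pC^{ps}$. For small
$R/\log n$, all balls of radius $R+1$ therefore have size at most $n^{1/10}$,
except with probability $O(n^{-20})$. Given the ball of a smaller radius, of
size at most $n^{1/10}$, the rest of $\Ball(i,R)$ can be coupled with
independent random trees hanging from its boundary, with error $O(n^{-1/2})$.
Also $\Ball(i,R)$ has two cycles with probability $O(n^{-3/2})$, and
\[
 \E\big[\,|\Ball(i,2g)|\,;\ \Ball(i,2g)\text{ has a cycle}\,\big]\le C^g/n .
\]

Let $\mu_i^-$ be the posterior of $x_i$ given the observations in
$\Ball(i,R)$. Let $\mu_i^+$ be the posterior when the values at distance $R$
are given as well. By the Markov property, $\mu_i$ is the conditional mean of
$\mu_i^+$ given all observations. So by convexity, $\hel^2(\mu_i,\nu_i^\loc)$
is at most the conditional mean of $\hel^2(\mu_i^+,\nu_i^\loc)$.

Condition on the graph $\Ball(i,s)$, and suppose that independent trees hang
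from its boundary. Then (E2) and Lemma~\ref{lem:unique} give
\begin{equation}\label{eq:ball}
 \E D(\mu_i^+\|\mu_i^-)\le C|\Ball(i,s)|\,\lambda^{R-s},
\end{equation}
whatever the labels at distance less than $s$ from $i$.

Take $s=2g$. The expectation in (b) is at most
$C^gn^{-1}(\lambda^{R-2g}+n^{-1/2})+O(n^{-3/2})$. This proves (b) when $g/R$ is
small.

For (a), the average $W=\bar\hel^2(\mu^+,\nu^\loc)$ has mean at most
$C(\lambda^R+n^{-1/2})$. It is a function of independent data: the value and
label of each variable, and the variables and pattern of false literals of
each clause. When all balls are small, changing, adding or removing one clause,
or changing the data of one variable, moves $W$ by $O(n^{-9/10})$. Condition on
the number of clauses, which we may assume is $\alpha n+O(n^{3/5})$. The
bounded differences inequality, in the form that allows a rare exceptional
event \cite{War}, gives $\prob(W>\E W+n^{-1/4})\le n^{-3}$. Given the
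observations, this event has probability at most $1/n$, except with probability
$n^{-2}$. This proves (a).

For (c), fix $j$ and reveal all other variables in the order of their labels.
Then $\sum_t\iota_t$ is the expected total drop of $H(\mu_j)$ at the times
$t_l$ with $\dist(j,l)>g$. This is the total drop minus the drops at the times
of the variables in $\Ball(j,g)$. Do the same for $\mu_j^-$, and take
expectations given the factor graph and the labels. At every time,
\[
 0\le\E H(\mu_j^-)-\E H(\mu_j)\le\E D(\mu_j^+\|\mu_j^-),
\]
and $\mu_j^-=\mu_j$ at time $1$. So the distant drops for $\mu_j$ are at most
those for $\mu_j^-$, plus the sum over $l\in\Ball(j,g)\setminus\{j\}$ of
$\E D(\mu_j^+\|\mu_j^-)$ just before $t_l$. They are also at most $\log2$,
which covers the failure of the coupling with the tree. By \eqref{eq:far}, and
\eqref{eq:ball} with $s=g+1$,
\[
 \sum_t\iota_t\le C\lambda^g+C^g\lambda^{R-g}+O(n^{-1/2}).\qedhere
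\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cavity}]
The planted assignment has positive weight in every computation, so no
normalization vanishes.

\emph{The safeguard.} On the event of Lemma~\ref{lem:local}(a) we have
$\bar\hel(\mu,\nu^\loc)\le1/(2\log n)$. If line~5 rejects $\hat\nu$, then
$\hat\nu$ is farther from $\mu$ than $\nu^\loc$ is. So on this event
\begin{equation}\label{eq:safe}
 \bar\hel(\mu,\nu^{(\ell)})\le\bar\hel(\mu,\hat\nu),\qquad
 \bar\hel(\mu,\nu^{(\ell-1)})\le2/\log n .
\end{equation}
It suffices to bound $\E\hel^2(\mu_i,\hat\nu_i)$. By
Lemma~\ref{lem:local}(b) we may assume that $\Ball(i,2g)$ is a tree. The leaves
$j_1,\dots,j_N$ of $\Ball(i,T)$ are then \emph{separated}, meaning that their
distances in $G^i$ exceed $g$. Clipping adds $O(n^{-3})$.

\emph{Factorizing the leaves.} Let $P$ be the joint posterior of the leaves
given the observations in $G^i$. Let $\mu'_j$ be its marginals, let $P'$ be
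their product, and put $\mathcal C=D(P\|P')$. The observations in $\Ball(i,T)$
form a channel from the values of the leaves. So by (E2), the conditional mean
of $\hel^2(\mu_i,f(\mu'))$ is at most $\mathcal C$. Also
$P\le2P'+2(\sqrt P-\sqrt{P'})^2$ pointwise. Given the factor graph and the
observations in $G^i$, the triangle inequality therefore gives
\begin{equation}\label{eq:split}
 \E\hel^2\big(\mu_i,f(\eta)\big)\le C\min(1,\mathcal C)
 +4\,\E'\hel^2\big(f(\mu'),f(\eta)\big).
\end{equation}
Here $\eta$ is as in line~4, and under $\E'$ the leaves are drawn from $P'$.

\emph{The law of the cavity.} In averaging the right side of \eqref{eq:split},
we may replace $\Ball(i,T)$ by the random tree, $G^i$ by an independent planted
formula on $n$ variables, and the leaves by independent uniform variables. The
cost is a factor $2$ and an additive $O(n^{-3})$. To justify this, fix a tree
of size at most $n^{1/10}$ with $v_0$ variables at depth less than $T$.
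\begin{itemize}
\item The ball has this shape with probability at most $1+o(1)$ times its
probability for the random tree. Given this, $G^i$ is a planted formula on
$n-v_0$ variables with the original clause intensity, and the leaves are
uniform distinct variables in it.
\item Adding $v_0$ isolated variables changes neither $\mu'$ nor $\eta$ on the
others, because isolated variables contribute zero in line~5. After a random
relabeling, the resulting formula has density
\[
 \binom{n_0}{v_0}\binom n{v_0}^{-1}\exp\big(\alpha kv_0+O(v_0^2/n)\big)
\]
with respect to the planted formula on $n$ variables. Here $n_0$ is the number
of isolated variables. Except with probability $O(n^{-3})$ we have
$n_0=ne^{-\alpha k}(1+O(n^{-1/3}))$, and then the density is $1+o(1)$.
\item The law of the leaves has density at most $1+o(1)$ with respect to
independent uniform variables.
\end{itemize}

\emph{The second term of \eqref{eq:split}.} Given the observations in the
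independent formula, the leaves now carry independent pairs drawn from the
empirical law of $(\mu_j,\nu_j^{(\ell-1)})$. By (E1) and \eqref{eq:safe},
\[
 h\le C(\log n)\,\bar\hel^2(\mu,\nu^{(\ell-1)})\le h_0,
\]
except with probability $n^{-2}$. Theorem~\ref{thm:tree} bounds the integrated
contribution by $C\rho^T(\log n)e_{\ell-1}+O(n^{-2}\log n)$.

\emph{The first term.} By the chain rule,
\[
 \mathcal C=\sum_{p<q}
 I\big(x_{j_p};x_{j_q}\mid G,x_U,x_{j_1},\dots,x_{j_{p-1}}\big).
\]
Given its size $t$, the set $U\cup\{j_1,\dots,j_{p-1}\}$ is uniform and
independent of $G$, $j_p$ and $j_q$. A term vanishes if $j_p$ or $j_q$ lies in
this set. So on the event that the leaves are separated, its conditional mean
is at most $\iota_t(n-t)/n$. The size $t'$ of $U$ satisfies $t-N<t'\le t$, and
\[
 \int_0^1\prob_\theta(|U|=t')\,\frac{n-t'}n\,\frac{d\theta}{1-\theta}\le\frac1n .
\]
The integrated contribution is thus at most
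$C\,\E[N^3]\,n^{-1}\sum_t\iota_t$. By Lemma~\ref{lem:local}(c) this is at most
$C^Tn^{-1-\gamma_1}$.
\end{proof}

\end{document}
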